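\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\title{The complexity of prediction from low-rank data\\ with missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates lie in a low-dimensional subspace, a few observed entries can determine all the missing ones. Hazan, Livni and Mansour (2015) showed that one can then predict as well as the best linear rule on complete data, whatever the missing data mechanism. In dimension $d$ and at accuracy $\eps$, their method takes time $d^{O(\gamma)}$, where $\gamma=\lambda^{-1}\log(2/(\lambda\eps))$ and $\lambda$ measures the regularity of the missing patterns. This is exponential in a power of $d$ when observations are sparse.
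We show that regularity can be dispensed with: for data of rank $r$, the same guarantee is achievable in time $\exp(O(r^2\log^2(d/\eps)))$, with arbitrary labels and no condition number. When the linear model is well specified, time $d^{O(r)}\poly(1/\eps)$ suffices.
We then prove lower bounds, which are unconditional for statistical query algorithms and extend to all algorithms if learning sparse parities with noise is hard. The exponent of $d$ in the well-specified problem is of order $\min(r,\gamma)$, so the bound of Hazan et al.\ is optimal when the rank is unrestricted. With arbitrary labels, polynomial time is impossible already at rank two.
\end{abstract}

\section{Introduction}

In recommendation data or medical records, most entries are missing, and the set of observed entries depends on the values themselves: people rate the films they like and take the tests they need. What keeps prediction possible is redundancy. If the complete vectors span a subspace of small dimension, the observed part of a record may contain all of its information. The subspace is unknown, however, and the training set may not contain a single complete record from which to learn it.

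\citet{hazan2015} proposed to bypass the recovery of the subspace. They gave a kernel method that competes with the best linear predictor having access to the complete data, with no assumption on the labels or on the dependence between values and missing patterns. Its cost is governed by a regularity parameter $\lambda$, the smallest singular value of the restriction of the subspace to an observed set of coordinates. The cost is quasi-polynomial for constant $\lambda$, and exponential in $1/\lambda$.

This leaves two questions. First, is regularity needed? The parameter $\lambda$ is necessarily small when every coordinate is rarely observed, which is the situation that motivates the model. Second, can the problem be solved in polynomial time, at least for regular patterns or for small rank? We answer both.

\textbf{Related work.}
Guarantees for matrix completion usually require the observed entries to be chosen independently of their values \citep{candes2009}, and this includes approaches that treat the labels as an extra column \citep{goldberg2010}. For arbitrary patterns, uniqueness of the completion is studied by \citet{pimentel2016} and \citet{liu2017}. \citet{hardt2014} give evidence that finding a low-rank completion is hard, which does not preclude prediction by other means. Fitting one regression per missing pattern works for every mechanism, at a cost that grows with the number of frequent patterns \citep{lemorvan2020,ayme2022}, and this number can be exponential in $d$. To our knowledge, the bound of \citet{hazan2015} is the best available in their model, and no lower bound has been published for it.

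Our main algorithm adapts the halving argument of \citet{aho1983} and \citet{yannakakis1991} from communication complexity. It uses unlabeled data to rule out incompatible predictors, as in co-training \citep{blum1998}.

\textbf{Contributions.}
We first observe that the target is linear on a hidden collection of small sets of coordinates (Section~\ref{sec:setting}). For well-specified labels, this gives a polynomial algorithm at every fixed rank (Section~\ref{sec:well}). Our main result is a quasi-polynomial algorithm for arbitrary labels that needs no regularity, together with lower bounds for both problems (Section~\ref{sec:main}). Table~\ref{tab} collects the results. All proofs are in the appendix.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Problem & Upper bound & Lower bound\\
\midrule
Agnostic, regular, unrestricted rank & $d^{O(\gamma)}$ \citep{hazan2015} & $d^{\Omega(\gamma)}$\\
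Well specified, regular, rank $r$ & $d^{O(r\wedge\gamma)}\poly(1/\eps)$ & $d^{\Omega(r\wedge\gamma)}$\\
Well specified, rank $r$ & $d^{O(r)}\poly(1/\eps)$ & $d^{\Omega(r)}$\\
Agnostic, rank $r$ & $\exp(O(r^2\log^2(d/\eps)))$ & $d^{\Omega(r+\sqrt{\log(1/\eps)})}$\\
\bottomrule
\end{tabular}
\caption{Running times, with $\gamma=\lambda^{-1}\log(2/(\lambda\eps))$. The lower bounds are for statistical query algorithms, with $r\ge2$ and $d$ large enough (Section~\ref{sec:lower}).}
\label{tab}
\end{table}

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, and $u_S$ for the restriction of a vector $u$ to a set $S$ of coordinates. The map $\clip$ is the projection of $\R$ onto $[-1,1]$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$, $O$ and $\Omega$ hide universal constants. Running times count arithmetic operations, examples drawn and subgradient evaluations of the loss. They also bound the time needed to evaluate the returned predictor.

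\section{Low-rank data and the structure of linear predictors}\label{sec:setting}

\subsection{Setting}

Let $(X,S,Y)$ be a random triple, where $X\in\R^d$ is the complete covariate vector, $S\subseteq[d]$ is the set of observed coordinates and $Y\in[-1,1]$ is a label. The three may depend on each other arbitrarily. The learner receives independent copies of $(Z,Y)$, where $Z=(S,X_S)$, and must predict from $Z$ alone. Throughout, $d\ge2$, $1\le r\le d$ and $0<\eps\le1/2$.

We say that $B\subseteq[d]$ \emph{determines} a subspace $E\subseteq\R^d$ if $u\mapsto u_B$ is injective on $E$.

\begin{assumption}[Low rank]\label{a:rank}
There is a subspace $E$ of dimension at most $r$ such that, almost surely, $X\in E$ and $S$ determines $E$.
\end{assumption}

The learner knows $r$ but not $E$. Fix a loss $\ell(a,y)$ that is convex and $1$-Lipschitz in $a\in\R$. For a vector $w$ such that $|\langle w,X\rangle|\le1$ almost surely, the excess risk of a learned predictor $\hat f$ is
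\[
\mathcal E_w(\hat f)=\E\big[\ell(\hat f(Z),Y)-\ell(\langle w,X\rangle,Y)\big],
\]
where the expectation includes the training data. The \emph{agnostic problem} is to achieve $\mathcal E_w(\hat f)\le\eps$ without knowing $w$. The competitor thus sees the complete vector, while the learner may never see one.

\subsection{Data scenarios}

Two further assumptions may be added to Assumption~\ref{a:rank}. The first is that of \citet{hazan2015}, with $0<\lambda\le1/2$.

\begin{assumption}[Regularity]\label{a:reg}
We have $\|w\|\le1$. Almost surely, $\|X_S\|\le1$ and $\|u_S\|\ge\lambda\|u\|$ for all $u\in E$.
\end{assumption}

\begin{assumption}[Well-specified labels]\label{a:well}
$\E[Y\mid Z]=\langle w,X\rangle$.
\end{assumption}

Under Assumption~\ref{a:well}, the \emph{well-specified problem} is to achieve $\E|\hat f(Z)-\langle w,X\rangle|\le\eps$. The state of the art for both problems is expressed in terms of
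\[
\gamma=\frac1\lambda\log\frac{2}{\lambda\eps}.
\]

\begin{propo}[{after \citealp[Theorem 1]{hazan2015}}]\label{p:hlm}
Under Assumptions~\ref{a:rank} and~\ref{a:reg}, both problems can be solved in time $d^{O(\gamma)}$.
\end{propo}

Appendix~\ref{app:setting} gives a short proof in our conventions. It uses their features, with Chebyshev polynomials in place of their Neumann series.

\subsection{Local linearity}

Let $\mathcal B$ be the family of subsets of $[d]$ of size at most $r$, and let $K=|\mathcal B|\le(d+1)^r$. Let $\mathcal B^\star\subseteq\mathcal B$ consist of the sets that determine $E$.

\begin{lemma}\label{l:local}
Every set that determines $E$ contains a member of $\mathcal B^\star$. For each $B\in\mathcal B^\star$ there is a linear form $f_B$ such that $\langle w,u\rangle=f_B(u_B)$ for all $u\in E$.
\end{lemma}

The events $\{B\subseteq S\}$, $B\in\mathcal B^\star$, therefore cover the sample space, and the target is linear on each of them. Two difficulties remain. The family $\mathcal B^\star$ is unknown. Moreover, the events overlap, so that the target is not the sum of its local expressions.

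\section{A polynomial bound for well-specified labels}\label{sec:well}

Split the data into two samples of size $n$. On the first, for each $B\in\mathcal B$, regress $Y$ on $X_B$ by least squares, using all examples with $B\subseteq S$. Let $\hat f_B$ be the clipped fit, or $0$ if there is no such example. For a predictor $g$, define
\begin{equation}\label{eq:prepend}
g^B(Z)=\hat f_B(X_B)\,\ind_{B\subseteq S}+g(Z)\,\ind_{B\not\subseteq S}.
\end{equation}
Start from $g=0$. As long as some replacement of $g$ by $g^B$ lowers the mean squared error on the second sample by more than $\alpha=\eps^2/(3K)$, perform it. This second phase is the list-building rule of \citet{tosh2022} and \citet{globus2022}.

\begin{theorem}\label{t:well}
Under Assumptions~\ref{a:rank} and~\ref{a:well}, with $n=\poly(K/\eps)$, this procedure solves the well-specified problem in time $d^{O(r)}\poly(1/\eps)$.
\end{theorem}

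The proof adds up the errors on the overlapping events $\{B\subseteq S\}$. This is legitimate because the conditional excess squared loss is nonnegative at every point. With arbitrary labels it can be negative, and a predictor may beat the competitor on each of these events while losing on their union. Theorem~\ref{t:two} below shows that the two problems do have different complexities.

\section{Main result: an agnostic guarantee free of regularity}\label{sec:main}

\subsection{Regression on the conflicts between local predictors}

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:rank} alone, the agnostic problem can be solved in time
\[
\exp\big(O(r^2\log^2(d/\eps))\big).
\]
More generally, if $X\in E$ almost surely but $S$ fails to determine $E$ with probability $\delta_0$, the same algorithm achieves $\mathcal E_w(\hat f)\le\eps+2\delta_0$.
\end{theorem}

The bound involves neither the norm of $w$, nor the scale of the covariates, nor any condition number. \citet{hazan2015} allow predictions as large as $1/\lambda$. Rescaling the loss covers that case in time $\exp(O(r^2\log^2(d/(\lambda\eps))))$, so at fixed rank the dependence on $1/\lambda$ drops from exponential to quasi-polynomial.

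The algorithm rests on a general statement about \emph{specialists}, that is, predictors that may abstain \citep{freund1997}. Let $V$ be a known set of $N\ge2$ specialists. At a point $z$, those in a set $A(z)\subseteq V$ are awake, and each $v\in A(z)$ predicts $h_v(z)\in[-1,1]$.

\begin{definition}
Let $F\in[-1,1]$ be a random variable defined jointly with $(Z,Y)$. A set $T\subseteq V$ is an \emph{$(\eta,\delta)$-team} for $F$ if $\P(T\cap A(Z)=\emptyset)\le\delta$ and, almost surely, $|h_v(Z)-F|\le\eta$ for all $v\in T\cap A(Z)$.
\end{definition}

Nothing is assumed of the specialists outside $T$, and there are $2^N$ candidate teams.

\begin{theorem}\label{t:team}
For $0<\eta\le1$, there is an algorithm that uses $N^{O(\log N)}/\eta^2$ operations and evaluations of specialists, and whose output satisfies
\[
\E\big[\ell(\hat f(Z),Y)-\ell(F,Y)\big]\le8\eta+2\delta
\]
for every $F$ that has an $(\eta,\delta)$-team.
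\end{theorem}

The algorithm first uses unlabeled data to build a graph on $V$, joining two specialists if they have been seen to disagree by more than $2\eta$. Every team is an independent set of this graph. If some team member has many neighbors, all these neighbors can be discarded. Otherwise, the team lies among the vertices of low degree. At a given point, either the awake vertices of low degree roughly agree, which gives the prediction, or two of them are far apart. In the latter case every awake specialist disagrees with one of the two, and we may restrict attention to their small neighborhoods.

Each step removes a third of the candidates, so there are $N^{O(\log N)}$ possible histories. We create one feature per history. The features depend on the graph but not on the team, and every $F$ with a team is close to a sum of features. Convex optimization then finishes the task.

Theorem~\ref{t:main} follows by discretizing the linear forms of Lemma~\ref{l:local}. We describe each form by its values on a few well-chosen data points rather than by its coefficients, which is why no condition number appears.

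\begin{lemma}\label{l:net}
Suppose that $X\in E$ almost surely, that $\dim E\le r$, and that $S$ determines $E$ with probability $1-\delta_0$. Let $0<\eta\le1/2$. In time $(d/\eta)^{O(r^2)}$, one can build from unlabeled data a set of at most $K(2r/\eta+1)^r$ specialists that contains an $(\eta,\delta)$-team for $\langle w,X\rangle$, where $\delta$ depends on the data and $\E[\delta]\le\eta+\delta_0$.
\end{lemma}

\subsection{Examples}

\subsubsection{Example 1: Sparse observations}

If each coordinate is observed with probability at most $p$, then $\E\|u_S\|^2\le p\|u\|^2$ for every $u$. Hence $\lambda\le\sqrt p$ as soon as $E\ne\{0\}$. Suppose that each user rates $\sqrt d$ of $d$ equally popular items. Then $\gamma\ge d^{1/4}$, so the bound of Proposition~\ref{p:hlm} is exponential in $d^{1/4}$. There may also be $\binom{d}{\sqrt d}$ patterns, which rules out one regression per pattern. For fixed $r$ and $\eps$, Theorem~\ref{t:main} gives time $d^{O(\log d)}$.

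\subsubsection{Example 2: Polynomial predictors}

Let $Q$ be a polynomial of degree at most $D$ with $|Q(X)|\le1$ almost surely. For $B\in\mathcal B^\star$, the vector $X$ is a linear function of $X_B$. Thus $Q(X)$ is a linear form in the monomials of $X_B$ of degree at most $D$, of which there are at most $\rho=\binom{r+D}{D}$. Replacing $X_B$ by this vector of monomials in the proof of Lemma~\ref{l:net} gives at most $K(2\rho/\eta+1)^\rho$ specialists. For fixed $r$ and $D$, one can therefore compete with all such polynomials in quasi-polynomial time.

\subsection{Optimality aspects}\label{sec:lower}

A \emph{statistical query} (SQ) algorithm \citep{kearns1998} accesses the distribution by asking for expectations of functions $\psi(Z,Y)\in[-1,1]$. It receives them up to an adversarial error $\tau$. If it asks at most $q$ queries, we call $q/\tau^2$ its \emph{cost}.

\begin{theorem}\label{t:chain}
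Let $r\ge2$, $\lambda\le1/6$ and $\eps\le1/24$. Set $k=(r-1)\wedge\lfloor\gamma/12\rfloor$ and let $d\ge256k^2$. Any SQ algorithm that solves the well-specified problem under Assumptions~\ref{a:rank}--\ref{a:well} has cost at least $d^{k/2}/4$. This holds even if $Y=\langle w,X\rangle$, and hence also for the agnostic problem with the absolute loss.
\end{theorem}

Here $k\ge(r\wedge\gamma)/24$. The exponent $O(r\wedge\gamma)$ given by Proposition~\ref{p:hlm} and Theorem~\ref{t:well} is therefore matched up to a constant factor. In particular, constant regularity does not lead to polynomial time. Nor does constant rank, once the labels are arbitrary.

\begin{theorem}\label{t:two}
Let $c\ge2$ be an integer, $d\ge(8c^2)^{2c}$ and $\eps\le2^{-c^2-1}$. Any SQ algorithm that solves the agnostic problem for the absolute loss or the hinge loss, under Assumption~\ref{a:rank} with $r=2$, has cost at least $d^{c/2}/2$. This holds even under Assumption~\ref{a:reg} with $\lambda=c^{-c/2}/6$.
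\end{theorem}

Taking $c=\lfloor\sqrt{\log_2d-1}\rfloor$ and $d$ large gives the following.

\begin{corollary}\label{c:quasi}
For every fixed $r\ge2$ and $\eps=1/d$, the agnostic problem can be solved in time $\exp(O(\log^2d))$, and for the absolute or hinge loss it requires SQ cost $\exp(\Omega(\log^{3/2}d))$.
\end{corollary}

Both theorems are proved by reductions that transform examples one at a time, so they have consequences for arbitrary algorithms. In the \emph{$(n,k)$-parity problem} with noise $p$, a set $J\subseteq[n]$ of size $k$ is hidden. An example is a pair $(\xi,y)$, where $\xi$ is uniform on $\{-1,1\}^n$ and $y$ is $\chi_J(\xi)=\prod_{j\in J}\xi_j$, flipped independently with probability $p$. An algorithm has \emph{advantage} $a$ if, for every $J$, it outputs $h:\{-1,1\}^n\to[-1,1]$ with $\E[h(\xi)\chi_J(\xi)]\ge a$.

\begin{propo}\label{p:red}
Let $p\in\{0,1/4\}$.
\begin{enumerate}
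\item An algorithm for the well-specified problem of Theorem~\ref{t:chain} yields advantage $1/2$ in the $(\lfloor d/2\rfloor-1,k)$-parity problem.
\item An algorithm for the problem of Theorem~\ref{t:two} yields advantage $2^{-c^2}$ in the $(\lfloor d^{1/c}/2\rfloor,c^2)$-parity problem.
\end{enumerate}
The reductions multiply the running time by at most $\poly(d)$, and they preserve SQ cost.
\end{propo}

For fixed $k$, noise $1/4$ and constant advantage, the parity problem is conjectured to require time $n^{\Omega(k)}$; see \citet{feldman2009} and \citet{valiant2015}. Under this conjecture, and for fixed $k$ and $c$, the bounds $d^{\Omega(k)}$ and $d^{\Omega(c)}$ hold for all algorithms.

\section{Conclusion}

Either small rank or regular patterns suffices to predict from incomplete low-rank data in quasi-polynomial time, under any missing data mechanism. For well-specified labels, the better of the two determines the exponent of the dimension up to a constant factor. For arbitrary labels, neither yields polynomial time in the SQ model.

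We do not determine the exact complexity of the agnostic problem at fixed rank: the power of $\log d$ in Corollary~\ref{c:quasi} lies between $3/2$ and $2$. Like \citet{hazan2015}, we also assume that the covariates lie exactly in a subspace. Extending Theorem~\ref{t:main} to noisy covariates would require a robust version of the conflict graph.

\appendix

\section{Proofs for Section~\ref{sec:setting}}\label{app:setting}

\subsection{A lemma on convex learning}

\begin{lemma}\label{l:sgd}
Let $\phi_1,\dots,\phi_M$ be functions of $Z$ with values in $[-1,1]$, and let $b>0$. From $n$ examples and $O(nM)$ operations and feature evaluations, one can compute $\hat f$ such that, for every $\theta\in[-b,b]^M$,
\[
\E\Big[\ell(\hat f(Z),Y)-\ell\Big(\sum_i\theta_i\phi_i(Z),Y\Big)\Big]\le\frac{2bM}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
On a convex set of diameter $D$, with stochastic subgradients of norm at most $G$, averaged projected stochastic gradient descent has expected suboptimality at most $DG/\sqrt n$ \citep{nemirovski2009}. Here $D=2b\sqrt M$ and $G=\sqrt M$.
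\end{proof}

\subsection{Proof of Lemma~\ref{l:local}}

If $S$ determines $E$, the coordinate forms indexed by $S$ span the dual of $E$. A basis extracted from them is indexed by a set $B\subseteq S$ of size $\dim E$, and $B$ determines $E$. For any $B\in\mathcal B^\star$, the restriction of $\langle w,\cdot\rangle$ to $E$ is a linear combination of the coordinate forms indexed by $B$. This combination defines $f_B$. \qed

\subsection{Proof of Proposition~\ref{p:hlm}}

\textbf{Step 1}: Polynomial approximation.

Let $m=\lceil\gamma\rceil$, let $T_m$ be the Chebyshev polynomial of degree $m$, and set
\[
\pi(x)=T_m\Big(\frac{1+\lambda^2-2x}{1-\lambda^2}\Big)\Big/\,T_m\Big(\frac{1+\lambda^2}{1-\lambda^2}\Big)=1-\sum_{j=1}^mq_jx^j.
\]
On $[\lambda^2,1]$ we have $|\pi|\le2\big(\frac{1-\lambda}{1+\lambda}\big)^m\le2e^{-2\lambda m}$. The roots of $\pi$ are positive, so its coefficients alternate in sign and $\sum_j|q_j|\le\pi(-1)\le T_m(13/3)\le9^m$.

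Let $P$ be the orthogonal projection onto $E$, and $D_S$ the projection onto the coordinates in $S$. On $E$, the operator $PD_S$ is self-adjoint with spectrum in $[\lambda^2,1]$. Since $\|X\|\le1/\lambda$,
\[
\Big|\langle w,X\rangle-\sum_{j=1}^mq_j\langle w,(PD_S)^jX\rangle\Big|\le\frac{2e^{-2\lambda m}}{\lambda}\le\frac\eps2 .
\]

\noindent\textbf{Step 2}: The agnostic problem.

The sum above is a linear combination of the $d^{O(m)}$ features $\ind_{i_1,\dots,i_j\in S}\,X_{i_j}$, $j\le m$. These are functions of $Z$ bounded by $1$. Their coefficients $q_j(Pw)_{i_1}P_{i_1i_2}\cdots P_{i_{j-1}i_j}$ are bounded by $9^m$. Lemma~\ref{l:sgd} and $1/\eps\le e^\gamma$ give the result.

\medskip\noindent\textbf{Step 3}: The well-specified problem.

The loss $\ell(a,y)=\frac12\int_0^a(\clip(s)-y)\,ds$ is convex and $1$-Lipschitz. Under Assumption~\ref{a:well}, with $F=\langle w,X\rangle$,
\[
\mathcal E_w(\hat f)=\frac12\,\E\int_F^{\hat f(Z)}(\clip(s)-F)\,ds\ge\frac14\,\E\big(\clip(\hat f(Z))-F\big)^2.
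\]
It suffices to apply Step 2 at accuracy $\eps^2/4$, which multiplies $\gamma$ by at most $3$, and to clip the output. \qed

\section{Proof of Theorem~\ref{t:well}}

Write $F=\langle w,X\rangle=\E[Y\mid Z]$.

\medskip\noindent\textbf{Step 1}: The local fits.

We use the following case of \citet[Theorem 11.3]{gyorfi2002}. If $|Y|\le1$ and the regression function belongs to a linear space of dimension at most $r$, then the clipped least-squares estimator based on $m\ge1$ examples has expected squared $L^2$ error $\lesssim r(1+\log m)/m$. We apply it on subsamples of random size, as \citet{ayme2022} do for individual missing patterns.

Let $B\in\mathcal B^\star$ with $p_B=\P(B\subseteq S)>0$. Conditionally on $B\subseteq S$, the regression function of $Y$ on $X_B$ is $f_B$, by Lemma~\ref{l:local}. The number $m_B$ of examples used for $\hat f_B$ is binomial, so $\E[1/(1+m_B)]\le1/((n+1)p_B)$. When $m_B=0$ the squared error is at most $1$. Therefore
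\begin{equation}\label{eq:ls}
\E\big[\ind_{B\subseteq S}(\hat f_B(X_B)-F)^2\big]\lesssim p_B\,\E\Big[\frac{r(1+\log n)}{1+m_B}\Big]\le\frac{r(1+\log n)}{n}.
\end{equation}
The final bound is trivial when $p_B=0$.

\medskip\noindent\textbf{Step 2}: Uniform convergence.

Condition on the first sample. Every predictor obtained from $0$ by the operations \eqref{eq:prepend} is described by an ordered list of distinct members of $\mathcal B$: it applies $\hat f_B$ for the first listed $B$ contained in $S$. There are at most $(K+1)^K$ such predictors. Let $\Delta$ be the largest deviation, over these predictors, between the mean squared error on the second sample and its expectation. Squared errors lie in $[0,4]$, so Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give $\E\Delta\lesssim\sqrt{K\log(K+1)/n}$.

\medskip\noindent\textbf{Step 3}: Conclusion.

The empirical error is initially at most $1$, so the procedure stops after at most $1/\alpha$ replacements. Let $g$ be its output. For every $B$, the true mean squared error of $g$ exceeds that of $g^B$ by at most $\alpha+2\Delta$. Since $F=\E[Y\mid Z]$, this gives
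\[
\E\big[\ind_{B\subseteq S}(g(Z)-F)^2\big]\le\E\big[\ind_{B\subseteq S}(\hat f_B(X_B)-F)^2\big]+\alpha+2\,\E\Delta.
\]
Almost surely, $S$ contains some $B\in\mathcal B^\star$. Summing over $\mathcal B^\star$ and using \eqref{eq:ls},
\[
\E(g(Z)-F)^2\le\frac{\eps^2}{3}+O\Big(\frac{Kr(1+\log n)}{n}+K\sqrt{\frac{K\log(K+1)}{n}}\Big).
\]
This is at most $\eps^2$ for some $n=\poly(K/\eps)$, and then $\E|g(Z)-F|\le\eps$. The running time is polynomial in $n$, $K$ and $1/\alpha$. \qed

\section{Proofs of the main result from Section~\ref{sec:main}}

\subsection{A key lemma on conflict graphs}

Say that two specialists $u,v$ \emph{conflict at $z$} if both are awake and $|h_u(z)-h_v(z)|>2\eta$. Given a simple graph $G$ on $V$, call $z$ \emph{typical} if every pair that conflicts at $z$ is an edge of $G$.

\begin{lemma}\label{l:key}
From $G$ one can construct an indexed family $\Phi$ of $N^{O(\log N)}$ functions with values in $[-1,1]$, all of which can be evaluated at a point in time $N^{O(\log N)}$, with the following property. For every independent set $T$ of $G$, the sum $g$ of some subfamily of $\Phi$ satisfies $|g|\le1$ everywhere, and
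\[
\min_{v\in T\cap A(z)}|g(z)-h_v(z)|\le4\eta
\]
at every typical $z$ with $T\cap A(z)\neq\emptyset$.
\end{lemma}

\begin{proof}
\textbf{Step 1}: Construction.

Let $\Gamma(v)$ be the set of neighbors of $v$, and fix an order on $V$ to break ties. We define a family $\Phi(L)$ for each $L\subseteq V$ by recursion on $|L|$, starting from the empty family for $L=\emptyset$.

For $L\neq\emptyset$, call $v\in L$ \emph{heavy} if $|\Gamma(v)\cap L|\ge|L|/3$, and \emph{light} otherwise. For heavy $v$, and for distinct light $u,u'$, put
\[
L_v=L\setminus\Gamma(v),\qquad L_{u,u'}=L\cap\big(\Gamma(u)\cup\Gamma(u')\big).
\]
Each of these sets has size at most $2|L|/3$.

We define a function $\phi_L$ and indicators $I_{L,u,u'}$ as follows. At a point $z$, they all vanish if no light vertex of $L$ is awake. Otherwise, let $u$ and $u'$ be awake light vertices with the smallest and the largest prediction.
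\begin{itemize}
\item If $h_{u'}(z)-h_u(z)\le4\eta$, then $\phi_L(z)=h_u(z)$ and all the indicators vanish.
\item If $h_{u'}(z)-h_u(z)>4\eta$, then $I_{L,u,u'}(z)=1$, while $\phi_L$ and the other indicators vanish.
\end{itemize}
The family $\Phi(L)$ consists of $\phi_L$, of the members of $\Phi(L_v)$ for each heavy $v$, and of the products $I_{L,u,u'}\,\phi$ for each ordered pair of distinct light vertices and each $\phi\in\Phi(L_{u,u'})$. We take $\Phi=\Phi(V)$.

The recursion has at most $N^2$ branches at each node, and depth at most $1+\log_{3/2}N$. This gives the bounds on size and time.

\medskip\noindent\textbf{Step 2}: Approximation.

Fix an independent set $T$. We prove by induction on $|L|$ that the sum $g_L$ of some subfamily of $\Phi(L)$ satisfies $|g_L|\le1$ and
\begin{equation}\label{eq:ind}
\min_{v\in T\cap A(z)}|g_L(z)-h_v(z)|\le4\eta\quad\text{for every typical $z$ with }T\cap A(z)\cap L\ne\emptyset.
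\end{equation}
For $L=\emptyset$, take $g_L=0$.

Suppose first that $T\cap L$ contains a heavy vertex $v$. As $T$ is independent, $T\cap L_v=T\cap L$. We can therefore take $g_L=g_{L_v}$.

Suppose now that all vertices of $T\cap L$ are light, and set
\[
g_L=\phi_L+\sum_{u,u'}I_{L,u,u'}\,g_{L_{u,u'}} .
\]
At most one term is nonzero at any point, so $|g_L|\le1$. Let $z$ be typical, and let $v\in T\cap A(z)\cap L$. Then $v$ is an awake light vertex. The extreme vertices $u,u'$ of Step 1 thus exist, and $h_u(z)\le h_v(z)\le h_{u'}(z)$.
\begin{itemize}
\item If $h_{u'}(z)-h_u(z)\le4\eta$, then $g_L(z)=h_u(z)$ is within $4\eta$ of $h_v(z)$.
\item Otherwise, $h_v(z)$ differs by more than $2\eta$ from $h_u(z)$ or from $h_{u'}(z)$. Since $z$ is typical, $v$ is a neighbor of $u$ or of $u'$, so $v\in L_{u,u'}$. Here $g_L(z)=g_{L_{u,u'}}(z)$, and the induction hypothesis applies.
\end{itemize}
This proves \eqref{eq:ind}. The lemma is the case $L=V$.
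\end{proof}

\subsection{Proof of Theorem~\ref{t:team}}

Draw $n=\lceil N^2/\eta\rceil$ unlabeled examples, and join two specialists in $G$ if they conflict at one of these examples. Let $T$ be an $(\eta,\delta)$-team for $F$. Almost surely, any two awake members of $T$ are within $2\eta$ of each other, so $T$ is an independent set of $G$.

Consider a pair of specialists that conflicts with probability $p$. The probability that it conflicts at a fresh point and at none of the $n$ examples is $p(1-p)^n\le1/(n+1)$. By a union bound over pairs, a fresh point is atypical with probability at most $\eta$.

Let $g$ be given by Lemma~\ref{l:key}. If $Z$ is typical and $T\cap A(Z)\ne\emptyset$, then $|g(Z)-F|\le5\eta$. In all cases $|g(Z)-F|\le2$. Hence
\[
\E|g(Z)-F|\le5\eta+2(\eta+\delta).
\]
Now apply Lemma~\ref{l:sgd} to the family $\Phi$, with $b=1$ and $\lceil(2|\Phi|/\eta)^2\rceil$ new labeled examples. Conditionally on $G$, the expected loss of the output exceeds that of $g$ by at most $\eta$. Since $\ell$ is $1$-Lipschitz, the total excess is at most $8\eta+2\delta$. The algorithm depends on neither $F$ nor $T$. \qed

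\subsection{Proof of Lemma~\ref{l:net}}

\textbf{Step 1}: Reference points.

For a finite set $\mathcal X$ of vectors, let $\beta(\mathcal X)$ be a linearly independent subset of largest cardinality and, among these, of largest Gram determinant. Ties are broken by a fixed order on finite sets of vectors. This is a barycentric spanner in the sense of \citet{awerbuch2004}. It has two properties.
\begin{enumerate}
\item Every $x\in\mathcal X$ can be written $\sum_{b\in\beta(\mathcal X)}c_b\,b$ with all $|c_b|\le1$. Indeed, $\beta(\mathcal X)$ spans $\mathcal X$, and replacing $b$ by $x$ multiplies the Gram determinant by $c_b^2$.
\item If $\beta(\mathcal X)\subseteq\mathcal X'\subseteq\mathcal X$, then $\beta(\mathcal X')=\beta(\mathcal X)$.
\end{enumerate}

Draw $n=\lceil Kr/\eta\rceil$ unlabeled examples. For $B\in\mathcal B$, let $\beta_B$ be the spanner of the restrictions to $B$ of those examples in which $B$ is observed. It has at most $r$ elements. Say that $B$ \emph{covers} $z=(S,x_S)$ if $B\subseteq S$ and $x_B=\sum_{b\in\beta_B}c_b(z)\,b$ with all $|c_b(z)|\le1$. For a fresh example,
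\begin{equation}\label{eq:cover}
\P(B\subseteq S\text{ and $B$ does not cover }Z)\le\frac r{n+1}.
\end{equation}
To see this, compute the spanner of all $n+1$ examples, and mark at most $r$ examples that supply its vectors. By the two properties, every unmarked example in which $B$ is observed is covered by the spanner of the $n$ others. Exchangeability gives \eqref{eq:cover}.

\medskip\noindent\textbf{Step 2}: The specialists.

Let $\mathcal G$ be the set of multiples of $\eta/r$ in $[-1,1]$. We create one specialist for each $B\in\mathcal B$ and each $a\in\mathcal G^{\beta_B}$. It is awake when $B$ covers $z$, and it then predicts $\clip\big(\sum_bc_b(z)a_b\big)$. There are at most $K(2r/\eta+1)^r$ specialists. All the spanners can be found by exhaustive search in time $K(n+1)^r\poly(d)=(d/\eta)^{O(r^2)}$.

\medskip\noindent\textbf{Step 3}: The team.

Let $B\in\mathcal B^\star$. Each $b\in\beta_B$ is the restriction of a sampled vector, so $|f_B(b)|\le1$ almost surely. Choose $a_b\in\mathcal G$ within $\eta/r$ of $f_B(b)$, and put the specialist $(B,a)$ in $T$. Whenever it is awake,
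\[
\Big|\sum_bc_b(Z)a_b-\langle w,X\rangle\Big|=\Big|\sum_bc_b(Z)\big(a_b-f_B(b)\big)\Big|\le\eta,
\]
and clipping does not increase this error.

If $S$ determines $E$, it contains some $B\in\mathcal B^\star$. Then a member of $T$ is awake, unless the event in \eqref{eq:cover} occurs for that $B$. On average over the sample, the probability that no member is awake is thus at most $\delta_0+Kr/(n+1)\le\delta_0+\eta$. \qed

\subsection{Proof of Theorem~\ref{t:main}}

Take $\eta=\eps/10$. Build the specialists of Lemma~\ref{l:net}, and run the algorithm of Theorem~\ref{t:team} on new data. Averaging over the specialists gives
\[
\mathcal E_w(\hat f)\le8\eta+2(\eta+\delta_0)=\eps+2\delta_0.
\]
We have $\log N=O(r\log(d/\eps))$, and each specialist is evaluated in time $\poly(d)$. The stated running time follows. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{A preliminary lemma}

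The following argument is due to \citet{kearns1998} and \citet{blum1994}.

\begin{lemma}\label{l:sq}
Let $M=\binom nk$. An SQ algorithm with advantage $a$ in the $(n,k)$-parity problem has cost at least $M(a-M^{-1/2})$.
\end{lemma}

\begin{proof}
Write a query as $\psi_0(\xi)+y\psi_1(\xi)$, with $|\psi_1|\le1$. Its expectation is $\E\psi_0+(1-2p)\E[\psi_1\chi_J]$. Let the oracle answer $\E\psi_0$ whenever this is allowed. By Parseval's identity, it is allowed for all but at most $1/\tau^2$ sets $J$.

Fix the internal randomness of the algorithm, and let $h$ be its output when all answers are of this form. The actual output is $h$ for all but at most $q/\tau^2$ sets $J$. By Parseval's identity again, $\sum_{|J|=k}|\E[h\chi_J]|\le\sqrt M$. Averaging over $J$ and over the internal randomness gives $a\le q/(\tau^2M)+M^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:red}}

Both constructions have two distinguished coordinates, called $\mathsf{in}$ and $\mathsf{out}$. Any coordinate whose value we do not specify vanishes on $E$. In both, $X_{\mathsf{in}}=1$ is observed, all other observed values are $0$, and $S$ is an injective function of $\xi$ that does not depend on $J$. Thus $Z$ can be computed from $\xi$ without knowing $J$, and a predictor $\hat f(Z)$ can be read as a function of $\xi$. The label $Y$ is a known multiple of $y$. This proves the claims on running time and SQ cost.

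\subsubsection{First reduction: a damped chain}

The idea of encoding a computation in a damped linear system appears in \citet{harrow2009}.

\medskip\noindent\textbf{Step 1}: Construction.

Let $n=\lfloor d/2\rfloor-1$. Besides $\mathsf{in}$ and $\mathsf{out}$, use $2n$ coordinates $(i,\sigma)$, with $i\in[n]$ and $\sigma=\pm1$. Write $J=\{j_1<\dots<j_k\}$ and $\theta=1-3\lambda\ge1/2$. Let $E$ be the set of vectors $u$ of the form
\[
u_{\mathsf{in}}=t_0,\qquad u_{(j_a,\sigma)}=t_a-\sigma\theta\,t_{a-1}\quad(a\in[k],\ \sigma=\pm1),\qquad u_{\mathsf{out}}=\frac{t_k}{\sqrt{3\lambda}},
\]
with $t\in\R^{k+1}$. Its dimension is at most $k+1\le r$. Given $\xi$, set
\[
S=\{\mathsf{in}\}\cup\{(i,\xi_i):i\in[n]\},
\]
and let $X\in E$ correspond to $t_0=1$ and $t_a=\theta^a\xi_{j_1}\cdots\xi_{j_a}$. All observed values other than $X_{\mathsf{in}}$ vanish, so $\|X_S\|=1$.

\medskip\noindent\textbf{Step 2}: Regularity.

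Let $u\in E$ correspond to $t$. Put $e_0=t_0$ and $e_a=t_a-\xi_{j_a}\theta t_{a-1}$, so that $\|e\|=\|u_S\|$. Then $|t_a|\le\sum_{b\le a}\theta^{a-b}|e_b|$. Young's convolution inequality and the Cauchy--Schwarz inequality give
\[
\|t\|\le\frac{\|e\|}{1-\theta}=\frac{\|e\|}{3\lambda},\qquad t_k^2\le\frac{\|e\|^2}{1-\theta^2}\le\frac{\|e\|^2}{3\lambda}.
\]
Therefore
\[
\|u\|^2=t_0^2+2\sum_{a=1}^k\big(t_a^2+\theta^2t_{a-1}^2\big)+\frac{t_k^2}{3\lambda}\le4\|t\|^2+\frac{t_k^2}{3\lambda}\le\frac{5\|e\|^2}{9\lambda^2}\le\frac{\|u_S\|^2}{\lambda^2}.
\]

\noindent\textbf{Step 3}: The signal.

We have $X_{\mathsf{out}}=s\,\chi_J(\xi)$ with $s=\theta^k/\sqrt{3\lambda}$. Using $\theta\ge e^{-6\lambda}$, $k\le\gamma/12$ and $\eps\le1/24$,
\[
s\ge\frac{e^{-\lambda\gamma/2}}{\sqrt{3\lambda}}=\sqrt{\frac\eps6}\ge2\eps.
\]
Let $w$ have the single nonzero entry $w_{\mathsf{out}}=2\eps/s\le1$, and let $Y=2\eps y/(1-2p)\in[-1,1]$. Then
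\[
\E[Y\mid Z]=\langle w,X\rangle=2\eps\chi_J(\xi),
\]
so Assumptions~\ref{a:rank}--\ref{a:well} hold. When $p=0$, we even have $Y=\langle w,X\rangle$.

Suppose that $\E|\hat f(Z)-\langle w,X\rangle|\le\eps$, and let $h=\clip(\hat f/(2\eps))$. Then $1-\E[h\chi_J]=\E|h-\chi_J|\le1/2$, which is the required advantage. \qed

\subsubsection{Second reduction: certificates at rank two}

As in \citet{klivans2014}, we use a target function that is correlated with the hidden parity.

\medskip\noindent\textbf{Step 1}: Construction.

Let $n=\lfloor d^{1/c}/2\rfloor$ and $k=c^2$. Besides $\mathsf{in}$ and $\mathsf{out}$, use one coordinate for each assignment $\kappa$ of signs to $c$ of the $n$ variables. This requires $2+2^c\binom nc\le(2n)^c\le d$ coordinates. Let $S$ consist of $\mathsf{in}$ and of all assignments that agree with $\xi$.

Split $J$ into $c$ groups $J_1,\dots,J_c$ of size $c$. Let $F(\xi)=1$ if every group contains a variable equal to $1$, and $F(\xi)=-1$ otherwise. Call $\kappa$ \emph{positive} if it assigns $1$ to one variable in each group, and \emph{negative} if it assigns $-1$ to a whole group. Thus $F(\xi)=1$ exactly when $S$ contains a positive assignment, and $F(\xi)=-1$ exactly when it contains a negative one.

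Let $E$ be the plane of vectors $u$ given, for $(t_0,t_1)\in\R^2$, by
\[
u_{\mathsf{in}}=t_0,\qquad u_{\mathsf{out}}=t_1,\qquad u_\kappa=t_1-t_0\ \ (\kappa\text{ positive}),\qquad u_\kappa=t_1+t_0\ \ (\kappa\text{ negative}).
\]
Let $X$ correspond to $(t_0,t_1)=(1,F(\xi))$. All observed values other than $X_{\mathsf{in}}$ vanish. Take for $w$ the unit vector of the coordinate $\mathsf{out}$, so that $\langle w,X\rangle=F(\xi)$, and let $Y=y$.

\medskip\noindent\textbf{Step 2}: Regularity.

For $u\in E$, the vector $u_S$ contains $t_0$ and one of $t_1\pm t_0$. Every coordinate of $u$ is therefore at most $3\|u_S\|$ in absolute value. At most $c^c+c+2\le4c^c$ coordinates are nonzero, so $\|u\|\le6c^{c/2}\|u_S\|$. Assumptions~\ref{a:rank} and~\ref{a:reg} hold with $r=2$ and $\lambda=c^{-c/2}/6$.

\medskip\noindent\textbf{Step 3}: The correlation.

Expanding
\[
F(\xi)=2\prod_{a=1}^c\Big(1-\prod_{j\in J_a}\frac{1-\xi_j}2\Big)-1
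\]
gives $\E[F\chi_J]=2(-1)^{c+c^2}2^{-c^2}=2^{1-k}$. For $y=\pm1$, both the absolute loss and the hinge loss satisfy $\ell(a,y)\ge1-\clip(a)\,y$, with equality when $|a|\le1$. With $h=\clip(\hat f)$, the guarantee $\mathcal E_w(\hat f)\le\eps$ thus implies
\[
(1-2p)\big(2^{1-k}-\E[h\chi_J]\big)\le\eps\le2^{-k-1}.
\]
Since $1-2p\ge1/2$, we obtain $\E[h\chi_J]\ge2^{-k}$. \qed

\subsection{Proofs of Theorems~\ref{t:chain} and~\ref{t:two}}

We combine Proposition~\ref{p:red}, for $p=0$, with Lemma~\ref{l:sq} and the bound $M\ge(n/k)^k$.

For Theorem~\ref{t:chain}, the condition $d\ge256k^2$ gives $n\ge d/4\ge k\sqrt d$. Hence $M\ge d^{k/2}\ge16$, and the cost is at least $M(1/2-1/4)\ge d^{k/2}/4$. Since $Y=\langle w,X\rangle$ in these instances, the excess absolute loss equals $\E|\hat f(Z)-\langle w,X\rangle|$, which gives the statement on the agnostic problem.

For Theorem~\ref{t:two}, we have $k=c^2$ and $d^{1/(2c)}\ge8k$. Therefore $n\ge d^{1/c}/4\ge2k\,d^{1/(2c)}$, and
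\[
M\ge2^kd^{c/2}\ge(16k)^k\ge4^{k+1}.
\]
The cost is at least $M(2^{-k}-2^{-k-1})\ge d^{c/2}/2$. \qed

\end{document}
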